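\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A universal source for log-concave measures on the half-sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Log-concave measures on the half-sphere $\Sd^n_+$ are not uniformly Lipschitz images of the uniform measure. We ask which source should be used instead. We prove that all of them are images of the probability measure proportional to $e^{-n\cosh|x|}\,dx$ on $\R^n$, under injective maps with a universal Lipschitz constant $C$. In particular, they are $C/\sqrt n$-Lipschitz images of the standard Gaussian measure on $\R^n$, and this order is sharp. Among rotation invariant sources, the doubly exponential decay is optimal.
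\end{abstract}

\maketitle

\section{Introduction}

This work looks for a single measure from which all log-concave measures on the half-sphere can be obtained by uniformly Lipschitz changes of variables. The model for such a statement is Caffarelli's contraction theorem \cite{Caf00}:

\begin{thm}\label{thm:caf}
Let $\gamma_n$ be the standard Gaussian measure on $\R^n$, and let $e^{-U}dx$ be a probability measure with $D^2U\geq\kappa\,\Id$ for some $\kappa>0$. The Brenier map from $\gamma_n$ to $e^{-U}dx$ is $\kappa^{-1/2}$-Lipschitz.
\end{thm}

Throughout, $n\geq2$, the unit sphere $\Sd^n\subset\R^{n+1}$ carries its geodesic distance $d$, and $\sigma_+$ is the uniform probability measure on the closed half-sphere $\Sd^n_+$ centered at $N=(0,\dots,0,1)$. For $\alpha\geq0$, we call a probability measure \emph{$\alpha$-log-concave} if it has the form
\begin{equation}\label{eq:nu}
d\nu=\frac1Z e^{-V}\mathbf 1_K\,d\sigma_+,
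\end{equation}
with $K\subset\Sd^n_+$ convex and $V:K\to\R$ geodesically $\alpha$-convex. When $\alpha=0$ we simply say \emph{log-concave}.

Beck and Jerison \cite[Section 4]{BJ21} asked whether $\sigma_+$ can be contracted onto every log-concave measure. Fathi, Fradelizi, Gozlan and Zugmeyer \cite{FFGZ24} showed that it cannot, and that no uniform Lipschitz bound holds for bijective transport maps. They left open the case $V=0$, which was answered positively by Aryan, Han and Zhu \cite[Theorem 1.4]{AHZ26} using inverse mean curvature flow. For non-constant potentials, the positive results we know of require quantitative control on $V$. The bound of \cite[Theorem 2]{FMS24}, on the whole sphere, depends on the Lipschitz constant of $V$, and \cite[Corollary 1.6]{AHZ26} treats $n=2$ under a curvature condition and a boundary condition on a conformal metric built from $V$.

The obstruction of \cite{FFGZ24} comes from regions where $\nu$ has very small but positive mass. As we shall see, it applies to every compact source. This suggests keeping the whole class of targets of Beck and Jerison, and giving the source a tail. Call $\mu$ a \emph{universal source with constant $L$} if every log-concave measure on $\Sd^n_+$ is the image of $\mu$ under an $L$-Lipschitz map. We ask:
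\begin{itemize}
\item[(a)] Is there a universal source on $\R^n$, with a constant independent of $n$, that shares with $\sigma_+$ its Gaussian concentration at scale $1/\sqrt n$?
\item[(b)] How close to compact can a universal source be, that is, how light can its tails be?
\end{itemize}
Both questions are answered by the probability measures
\[
d\mu_\kappa(x)=\frac1{Z_\kappa}e^{-\kappa\cosh|x|}\,dx,\qquad x\in\R^n.
\]

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. For every $n\geq2$, every $\alpha\geq0$ and every $\alpha$-log-concave measure $\nu$ as in \eqref{eq:nu}, there is an injective $C$-Lipschitz map $T:\R^n\to K$ sending $\mu_{n+\alpha}$ onto $\nu$.
\end{thm}

No smoothness, symmetry or upper bound is required of $V$, and $K$ may have diameter $\pi$. Theorem \ref{thm:caf} applies to $\mu_\kappa$, and the corresponding Brenier map is a radial homeomorphism. By composition we get:

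\begin{cor}\label{cor:gauss}
For $\alpha\geq0$, every $\alpha$-log-concave measure on $\Sd^n_+$ is the image of $\gamma_n$ under an injective $C/\sqrt{n+\alpha}$-Lipschitz map.
\end{cor}

Section \ref{sec:other} shows that these statements are sharp up to constants. A rotation invariant universal source with constant $L$, on a Euclidean space of any dimension, must satisfy $\mu(|x|\geq R)\geq\exp(-e^{16LR})$ for large $R$ (Theorem \ref{thm:tails}). The order $1/\sqrt{n+\alpha}$ cannot be improved (Proposition \ref{prop:lower}). Our value of $C$ is large, and we have not tried to optimize it.

The measures \eqref{eq:nu} have Bakry--\'Emery curvature at least $n-1+\alpha$. E.~Milman \cite{Mil18} asked whether a positive lower bound on this curvature, on a weighted manifold diffeomorphic to $\R^n$, yields a contraction from the Gaussian space with the same curvature. This is false \cite{Ary26}, and there may be no Lipschitz transport map at all \cite{DM26}. Corollary \ref{cor:gauss} shows that for the measures \eqref{eq:nu} the expected conclusion holds up to a universal factor. By Proposition \ref{prop:lower}, this factor is at least $\sqrt e$.

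In Euclidean space, dimension-free Lipschitz bounds from $\gamma_n$ to compactly supported semi-log-concave measures are known for the heat flow map \cite{MS23} and for the Brenier map \cite{Gwo26}. They cannot simply be applied in a chart, since the Hessian of $V$ then acquires terms proportional to $\nabla V$, on which we have no bound. We use the Brenier map in stereographic coordinates \emph{centered at a minimum point of $V$}. With this choice the support is convex, and one of the two gradient terms has a good sign. The other is cancelled by third order terms in a Pogorelov-type computation; see \cite{CFJ17,CFS24} for related uses of the maximum principle. What remains involves the derivatives of $\cosh|x|$, which grow exponentially. The main point of the proof is to control them with a weight built from the Bregman divergence of the Brenier potential. This divergence also serves as a corrector, in a different way, in \cite{Gwo26}.

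We use the following conventions. A set $K\subset\Sd^n$ is convex if it contains the minimizing geodesic between any two of its points that are not antipodal. A function $V$ on $K$ is $\alpha$-convex if $t\mapsto V(\theta_t)-\alpha t^2/2$ is convex for each such geodesic $(\theta_t)$, run at unit speed. The letters $C,C_0,C_1,C_2$ denote universal constants, and $|S|$ is the Lebesgue measure of $S\subset\R^n$.

\section{Lipschitz maps onto log-concave measures on the half-sphere}

Set $\kappa=n+\alpha$ and $U(x)=\kappa\cosh|x|$. The function $U$ is smooth, and
\begin{equation}\label{eq:U}
|\nabla U|\leq U,\qquad \kappa\,\Id\leq D^2U\leq U\,\Id,\qquad \int e^{U/2}\,d\mu_\kappa\leq e^\kappa.
\end{equation}
For the last bound, note that $U(\sqrt2x)\geq2U(x)-\kappa$, so that $\int e^{-U/2}dx\leq2^{n/2}e^{\kappa/2}\int e^{-U}dx$.

Until Section \ref{sec:approx} we assume that $\nu$ is \emph{regular}. By this we mean that $K$ is compact, has non-empty interior and lies in an open half-sphere, and that $V$ is smooth in a neighborhood of $K$. We rotate the sphere and add a constant to $V$ so that
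\[
N\in K,\qquad V(N)=\min_KV=0.
\]
After this rotation $K$ need not be contained in $\Sd^n_+$, but it does not contain $-N$.

\subsection{Stereographic coordinates centered at the minimum}
For $y\in\R^n$, let
\[
F(y)=\frac{(2y,1-|y|^2)}{1+|y|^2},\qquad w(y)=\sqrt{1+|y|^2},\qquad f=2\log w.
\]
The pull-back of the spherical metric by $F$ is $4w^{-4}|dy|^2=4e^{-2f}|dy|^2$. The distance $\rho=d(N,F(y))$ satisfies $|y|=\tan(\rho/2)$ and $1/w=\cos(\rho/2)$. Let $\Omega$ be the interior of $F^{-1}(K)$, and put
\[
v=V\circ F,\qquad W=v+nf.
\]
Then $\nu=F_\#\bar\nu$, where $\bar\nu$ is the probability measure on $F^{-1}(K)$ with density proportional to $e^{-W}$. The function $W$ is not convex in general. The next lemma is what we have instead.

\begin{lem}\label{lem:chart}
\begin{itemize}
\item[(i)] The set $F^{-1}(K)=\overline\Omega$ and the sets $\{y\in\overline\Omega:v(y)\leq s\}$, $s\geq0$, are compact and convex, and contain $0$.
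\item[(ii)] On $\Omega$, for every unit vector $e$,
\[
W_{ee}+2f_eW_e-nf_e^2\geq\frac{2n}{w^2}+\frac{v+\alpha}{w^3}.
\]
\item[(iii)] The set $S_0=\{y\in\overline\Omega:v(y)\leq n,\ |y|\leq1\}$ satisfies $\int_\Omega e^{-W}dy\leq2|S_0|$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The set $K$ and the sublevel sets of $V$ are compact convex subsets of an open half-sphere, and they contain $N$. Each of them is therefore an intersection of half-spheres $\{\theta\cdot\xi\geq0\}$, where $\xi=(\xi',\xi_{n+1})$ and $\xi_{n+1}\geq0$. The preimage of such a half-sphere is the convex set $\{y:\xi_{n+1}(|y|^2-1)\leq2y\cdot\xi'\}$. Compactness follows from $-N\notin K$.

(ii) By the formula for the Hessian in a conformal metric, the $\alpha$-convexity of $V$ gives
\[
v_{ee}+2f_ev_e\geq\frac{4\alpha}{w^4}+\nabla f\cdot\nabla v=\frac{4\alpha}{w^4}+\frac{2\,y\cdot\nabla v}{w^2}.
\]
Along the geodesic issued from $N$, it also gives $\rho\,\partial_\rho V\geq V+\alpha\rho^2/2\geq0$. Moreover $y\cdot\nabla v=\sin\rho\;\partial_\rho V$, and $\sin\rho=2\sin(\rho/2)/w\geq2\rho/(\pi w)$. Hence
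\[
v_{ee}+2f_ev_e\geq\frac1{w^3}\Big(4\alpha\cos\frac\rho2+\frac2\pi\alpha\rho^2+\frac4\pi v\Big)\geq\frac{v+\alpha}{w^3},
\]
where we used $4\cos(\rho/2)\geq4-\rho^2/2$. It remains to add $n(f_{ee}+f_e^2)=2n/w^2$.

(iii) Fix a unit vector $u$. Let $[0,r_0]$ and $[0,r_1]$ be the sets of $r\geq0$ for which $ru$ belongs to $S_0$ and to $\overline\Omega$ respectively. By integration in polar coordinates, it is enough to show that
\[
\int_0^{r_1}e^{-v(ru)}\frac{r^{n-1}}{(1+r^2)^n}\,dr\leq\frac{2r_0^n}n.
\]
The interval $[0,r_0]$ contributes at most $r_0^n/n$. If $r_0<r_1$, then either $r_0=1$ or $v(r_0u)=n$. In the first case, $[r_0,r_1]$ contributes at most $\int_1^\infty r^{-n-1}dr=r_0^n/n$. In the second case, we use the variable $\rho=2\arctan r$ and set $\rho_0=2\arctan r_0\leq2r_0$. By convexity $V\geq n\rho/\rho_0$ for $\rho\geq\rho_0$, so $[r_0,r_1]$ contributes at most
\[
2^{-n}\int_{\rho_0}^\pi e^{-n\rho/\rho_0}\sin^{n-1}\rho\,d\rho\leq\Big(\frac{\rho_0}2\Big)^n\frac{(n-1)!}{n^n}\leq\frac{r_0^n}n.\qedhere
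\]
\end{proof}

We shall need Caffarelli's regularity theory \cite{Caf92}, in the following form, which is contained in \cite[Theorem 1.1]{CF19}.

\begin{thm}\label{thm:reg}
Let $\Omega\subset\R^n$ be bounded, open and convex. Consider a probability measure with a smooth positive density on $\R^n$, and a probability measure on $\Omega$ with a smooth density that is bounded and bounded away from zero. The Brenier map from the first to the second is a smooth diffeomorphism from $\R^n$ onto $\Omega$.
\end{thm}

Let $\nabla\varphi$ be the Brenier map from $\mu_\kappa$ to $\bar\nu$. By Theorem \ref{thm:reg}, $\varphi$ is smooth, $D^2\varphi>0$, and
\begin{equation}\label{eq:MA}
\log\det D^2\varphi=W(\nabla\varphi)-U+\text{constant}.
\end{equation}
The Legendre transform $\psi$ of $\varphi$ is smooth on $\Omega$, and $\nabla\psi$ is the inverse of $\nabla\varphi$. Since $F$ multiplies lengths by $2/w^2$, our goal is to bound $D^2\varphi$ by a universal multiple of $w^2(\nabla\varphi)$.

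\subsection{A weight adapted to the transport map}
For $y\in\Omega$ and $p\in\R^n$, define
\[
D_p(y)=\varphi(p)+\psi(y)-p\cdot y,\qquad M(y)=1+\frac{v(y)+n\log w(y)}\kappa,\qquad\delta(p)=\frac1{120\cosh|p|}.
\]
The Bregman divergence $D_p(y)$ is non-negative, and vanishes at $p=\nabla\psi(y)$.

The maximum principle would be easy to close if $\cosh|\nabla\psi(y)|$ were bounded by a multiple of $M(y)$. This fails near $\partial\Omega$, where $\nabla\psi$ blows up. However, there is always a slope $q$ that satisfies such a bound and for which $D_q(y)$ is very small.

\begin{lem}\label{lem:slope}
For every $y\in\Omega$ there is $q\in\R^n$ such that $\cosh|q|\leq C_0M(y)$ and $D_q(y)\leq\delta(q)^2$.
\end{lem}

\begin{proof}
We average over segments issued from $y$, as in the usual proof of Morrey's inequality. Write $w,M$ for $w(y),M(y)$, and let
\[
S=\{z\in\overline\Omega:v(z)\leq v(y)+n,\ |z|\leq w\}.
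\]
This set is convex by Lemma \ref{lem:chart}(i). It contains $y$ and $S_0$, and its diameter is at most $2w$. By Lemma \ref{lem:chart}(iii), the density of $\bar\nu$ on $S$ is at least
\[
\frac{e^{-v(y)-n}(2w^2)^{-n}}{2|S|}\geq\frac{e^{-3\kappa M}}{|S|}.
\]
Let $Y$ be uniformly distributed on $S$. For $t\in(0,1)$, put $Y_t=(1-t)y+tY\in S\cap\Omega$ and $X_t=\nabla\psi(Y_t)$. The density of $Y_t$ is at most $t^{-n}\mathbf 1_S/|S|$. So the law of $Y_t$ is bounded by $t^{-n}e^{3\kappa M}\bar\nu$, and the law of $X_t$ is bounded by $t^{-n}e^{3\kappa M}\mu_\kappa$. By \eqref{eq:U}, $\E e^{U(X_t)/2}\leq t^{-n}e^{4\kappa M}$, and Jensen's inequality gives
\[
\E|X_t|\leq\E\cosh|X_t|\leq\beta(t):=8M+\frac{2n}\kappa\log\frac1t.
\]
Next,
\[
D_{X_t}(y)=\psi(y)-\psi(Y_t)-X_t\cdot(y-Y_t)\leq2w\Big(\int_0^t|X_s|\,ds+t|X_t|\Big).
\]
Since $\int_0^t\beta(s)\,ds\leq t(\beta(t)+2)$ and $\beta\geq8$, we get $\E D_{X_t}(y)\leq5wt\beta(t)$. By Markov's inequality, applied twice, some value $q$ of $X_t$ satisfies
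\[
\cosh|q|\leq3\beta(t)\qquad\text{and}\qquad D_q(y)\leq15wt\beta(t).
\]
Take $t=t_0/(wM^3)$ with $t_0\in(0,1)$. As $\frac n\kappa\log w\leq M$ and $\log M\leq M$, we have $\beta(t)\leq\beta_0M$, where $\beta_0=16+2\log(1/t_0)$. Therefore
\[
D_q(y)\cosh^2|q|\leq135\,wt\beta(t)^3\leq135\,t_0\beta_0^3.
\]
The right-hand side is at most $120^{-2}$ if $t_0$ is a small enough universal constant. The lemma follows with $C_0=3\beta_0$.
\end{proof}

We now build a weight which is comparable to $w^2$, and which is touched from above at each point by a simple smooth function.

\begin{prop}\label{prop:weight}
There is a continuous function $H$ on $\Omega$, with $w^2\leq H\leq3w^2$, that has the following property. For every $y_0\in\Omega$, there are $a,b,c>0$ and $p\in\R^n$ such that the function
\[
\widetilde H=aw^2+b+cD_p
\]
satisfies $\widetilde H\geq H$ on $\Omega$ and $\widetilde H(y_0)=H(y_0)$, and such that, with $w_0=w(y_0)$,
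\begin{equation}\label{eq:abc}
b\geq\frac{w_0^{3/2}}4,\quad20w_0\leq c\leq60w_0\cosh|p|,\quad|p|\leq|\nabla\psi(y_0)|,\quad\cosh|p|\leq C_1M(y_0).
\end{equation}
\end{prop}

\begin{proof}
Define
\[
G_p=\sqrt{D_p+\delta(p)^2}-3\delta(p),\qquad\Gamma=\inf_{p\in\R^n}G_p,\qquad H=w^2+w^{3/2}+w(1+\Gamma).
\]
We have $G_p(y)\geq-2\delta(p)$, with equality for $p=\nabla\psi(y)$. Since $\delta$ is a strictly decreasing function of $|p|$, the infimum defining $\Gamma(y)$ is attained, and every minimizer satisfies $|p|\leq|\nabla\psi(y)|$. Locally in $y$, the infimum can thus be restricted to a fixed compact set, so $\Gamma$ is continuous. Moreover $-1/60\leq\Gamma<0$, which gives $w^2\leq H\leq3w^2$.

Let $p$ be a minimizer at $y_0$, and let $q$ be given by Lemma \ref{lem:slope} at $y_0$. Then
\[
-2\delta(p)\leq G_p(y_0)\leq G_q(y_0)\leq(\sqrt2-3)\delta(q)\leq-\delta(q).
\]
Hence $\cosh|p|\leq2\cosh|q|\leq C_1M(y_0)$, with $C_1=2C_0$.

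Write $\delta=\delta(p)$ and $s=\sqrt{D_p(y_0)+\delta^2}$. Since $\Gamma(y_0)<0$, we have $\delta\leq s\leq3\delta$. The following inequalities hold on $\Omega$, and are equalities at $y_0$:
\begin{gather*}
H\leq w^2+w^{3/2}+(1-3\delta)w+w\sqrt{D_p+\delta^2},\\
w^{3/2}\leq\frac{3w^2}{4\sqrt{w_0}}+\frac{w_0^{3/2}}4,\qquad w\leq\frac{w^2}{2w_0}+\frac{w_0}2,\\
w\sqrt{D_p+\delta^2}\leq\frac{s}{2w_0}w^2+\frac{w_0}{2s}(D_p+\delta^2).
\end{gather*}
Inserting the last three in the first one gives $\widetilde H$, with $b\geq w_0^{3/2}/4$ and $c=w_0/(2s)$. The bounds on $c$ follow from $\delta\leq s\leq3\delta$.
\end{proof}

\subsection{The Brenier map is Lipschitz for the spherical metric}
The linearized operator associated with \eqref{eq:MA} is
\[
\cL u=\tr\big((D^2\varphi)^{-1}D^2u\big)-\nabla W(\nabla\varphi)\cdot\nabla u.
\]
Differentiating \eqref{eq:MA} gives $\cL\varphi_k=-U_k$. Consequently, for every smooth function $g$ on $\Omega$,
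\begin{equation}\label{eq:chain}
\cL(g\circ\nabla\varphi)=\tr(D^2g\,D^2\varphi)-\nabla g\cdot\nabla U.
\end{equation}
Here and below, functions of $y$, such as $g$, $W$, $f$ and their derivatives, are evaluated at $y=\nabla\varphi(x)$. For $R>0$ we use the cut-off function
\[
\eta(x)=R-\big(\varphi(x)-\varphi(0)-\nabla\varphi(0)\cdot x\big).
\]
Since $\varphi$ is strictly convex, $\eta\leq R$ and the set $\{\eta\geq0\}$ is compact. The letters $A,A',A''$ will denote constants that may depend on $n$, $\alpha$ and $\nu$, but not on $R$.

\begin{lem}\label{lem:max}
Let $g$ be a smooth positive function on $\Omega$. Assume that $\eta^2\|D^2\varphi\|_{\mathrm{op}}/g(\nabla\varphi)$ has a local maximum at a point $x_0$ where $\eta>0$. Let $\lambda$ be the largest eigenvalue of $D^2\varphi(x_0)$, and let $e$ be a corresponding unit eigenvector. Then, at $x_0$,
\[
\lambda^2\big(W_{ee}+2f_eW_e-nf_e^2\big)\leq U_{ee}+2\lambda f_eU_e+\frac\lambda g\cL(g\circ\nabla\varphi)+A\Big(\frac\lambda\eta+\frac1{\eta^2}\Big),
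\]
where $A$ depends neither on $g$ nor on $x_0$.
\end{lem}

\begin{proof}
Choose an orthonormal basis with $e_1=e$ in which $D^2\varphi(x_0)$ is diagonal, with entries $\lambda_1=\lambda,\lambda_2,\dots,\lambda_n$. Consider the following functions of $x$:
\[
\ell=\log\varphi_{11},\qquad h=\log g(\nabla\varphi),\qquad\zeta=2\log\eta.
\]
Then $\ell-h+\zeta$ has a local maximum at $x_0$. At this point,
\begin{equation}\label{eq:opt}
\zeta_k=h_k-\ell_k\quad\text{for all }k,\qquad\cL\ell-\cL h+\cL\zeta\leq0.
\end{equation}
Put $t_k=\varphi_{kk1}/\lambda_k$. Differentiating \eqref{eq:MA} once and twice in the direction $e_1$ gives
\begin{equation}\label{eq:diff}
\ell_1+\sum_{k\geq2}t_k=\lambda W_1-U_1,\qquad\cL\varphi_{11}=\sum_{i,j}\frac{\varphi_{ij1}^2}{\lambda_i\lambda_j}+\lambda^2W_{11}-U_{11}.
\end{equation}
Since $\varphi_{11k}=\lambda\ell_k$, the double sum is at least $\ell_1^2+2\sum_{k\geq2}\frac\lambda{\lambda_k}\ell_k^2+\sum_{k\geq2}t_k^2$. The chain rule now yields
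\begin{align*}
\lambda\cL\ell&=\cL\varphi_{11}-\sum_k\frac\lambda{\lambda_k}\ell_k^2\geq\sum_{k\geq2}\frac\lambda{\lambda_k}\ell_k^2+\sum_{k\geq2}t_k^2+\lambda^2W_{11}-U_{11},\\
-\lambda\cL h&=-\frac\lambda g\cL(g\circ\nabla\varphi)+\sum_k\frac\lambda{\lambda_k}h_k^2,\\
\lambda\cL\zeta&=\frac{2\lambda\cL\eta}\eta-\frac12\sum_k\frac\lambda{\lambda_k}\zeta_k^2.
\end{align*}
We add these three lines. By \eqref{eq:opt} we have $\ell_k^2+h_k^2\geq\zeta_k^2/2$, which we use for $k\geq2$. This gives
\begin{equation}\label{eq:sum}
0\geq\sum_{k\geq2}t_k^2+h_1^2+\lambda^2W_{11}-U_{11}-\frac\lambda g\cL(g\circ\nabla\varphi)+\frac{2\lambda\cL\eta}\eta-\frac{\zeta_1^2}2.
\end{equation}
Let $\tau=\lambda f_1$. From $t_k^2\geq2\tau t_k-\tau^2$, the first identity in \eqref{eq:diff} and $\ell_1=h_1-\zeta_1$, we get
\begin{align*}
\sum_{k\geq2}t_k^2+h_1^2&\geq2\tau(\lambda W_1-U_1-h_1+\zeta_1)-(n-1)\tau^2+h_1^2\\
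&=\lambda^2(2f_1W_1-nf_1^2)-2\lambda f_1U_1+(\tau-h_1)^2+2\lambda f_1\zeta_1.
\end{align*}
Inserting this in \eqref{eq:sum} gives the claimed inequality, with the error term $\zeta_1^2/2-2\lambda f_1\zeta_1-2\lambda\cL\eta/\eta$. Here $|f_1|\leq1$ and $\zeta_1=2\eta_1/\eta$. Finally, $\nabla\eta=\nabla\varphi(0)-\nabla\varphi$ and $\cL\eta=-n-\nabla W\cdot\nabla\eta$ are bounded independently of $R$, because $\Omega$ is bounded and $W$ is smooth near $\overline\Omega$.
\end{proof}

\begin{prop}\label{prop:hess}
If $\nu$ is regular, then $D^2\varphi\leq3C_2(1+|\nabla\varphi|^2)\,\Id$ on $\R^n$. In particular, the map $F\circ\nabla\varphi$, which sends $\mu_\kappa$ onto $\nu$, is $6C_2$-Lipschitz.
\end{prop}

\begin{proof}
Let $H$ be given by Proposition \ref{prop:weight}, and set $\Lambda=\|D^2\varphi\|_{\mathrm{op}}/H(\nabla\varphi)$. We show that $\Lambda\leq C_2:=316C_1$.

The continuous function $\eta^2\Lambda$ attains its maximum over $\{\eta\geq0\}$ at a point $x_0$ where $\eta>0$. Let $\widetilde H=aw^2+b+cD_p$ be the function associated with $y_0=\nabla\varphi(x_0)$. Since $\widetilde H$ touches $H$ from above at $y_0$, Lemma \ref{lem:max} applies with $g=\widetilde H$. From now on all quantities are evaluated at $x_0$ or $y_0$, unless another argument is shown. We have
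\[
\lambda=\Lambda H,\qquad\Lambda w^2\leq\lambda\leq3\Lambda w^2,\qquad aw^2+b\leq H,\qquad a\leq3.
\]

The function $D_p$ has gradient $x_0-p$ and Hessian $(D^2\varphi)^{-1}$. By convexity, $(x_0-p)\cdot\nabla U\geq U-U(p)$. So \eqref{eq:chain} and \eqref{eq:U} give
\[
\cL(\widetilde H\circ\nabla\varphi)\leq2an\lambda+6wU+cn-c\big(U-U(p)\big).
\]
Assume first that $\Lambda\geq1$. Since $|f_e|\leq2/w$, \eqref{eq:U} also gives $U_{ee}+2\lambda f_eU_e\leq13\Lambda wU$. Combining Lemma \ref{lem:max} with Lemma \ref{lem:chart}(ii), we obtain
\begin{multline}\label{eq:key}
\lambda^2\Big(\frac{2n}{w^2}+\frac{v+\alpha}{w^3}\Big)-2an\lambda\Lambda\\
\leq\Lambda\Big(19wU-c\big(U-U(p)\big)+cn\Big)+A\Big(\frac\lambda\eta+\frac1{\eta^2}\Big).
\end{multline}

We estimate both sides using \eqref{eq:abc}. Since $H-aw^2\geq b\geq w^{3/2}/4$ and $\sqrt w\geq1+\frac12\log w$, the left-hand side equals
\[
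\frac{2n\lambda\Lambda}{w^2}(H-aw^2)+\lambda^2\frac{v+\alpha}{w^3}\geq\Lambda^2w\Big(\frac n2\sqrt w+v+\alpha\Big)\geq\frac14\Lambda^2w\kappa M.
\]
On the right-hand side, $U\geq U(p)$ because $|p|\leq|x_0|$. Moreover $c\geq19w$ and $cn\leq60wU(p)$. Therefore
\[
19wU-c\big(U-U(p)\big)+cn\leq79wU(p)\leq79C_1w\kappa M.
\]
The uncontrolled quantity $U(x_0)$ has disappeared. We divide \eqref{eq:key} by $w\kappa M/4$. As $w\kappa M\geq1$ and $w$ is bounded on $\Omega$, we find
\[
\Lambda^2\leq C_2\Lambda+A'\Big(\frac\Lambda\eta+\frac1{\eta^2}\Big),\qquad\text{and hence}\qquad\Lambda\leq C_2+\frac{A''}\eta.
\]
The last inequality also holds if $\Lambda<1$.

Since $x_0$ is a maximum point and $\eta\leq R$, it follows that $\eta^2\Lambda\leq C_2R^2+A''R$ on the whole set $\{\eta\geq0\}$. Fix $x\in\R^n$, divide by $R^2$ and let $R\to\infty$. Since $\eta(x)/R\to1$, we get $\Lambda(x)\leq C_2$.
\end{proof}

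\subsection{Removing the regularity assumption}\label{sec:approx}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\nu$ be any $\alpha$-log-concave measure. The interior $K^\circ$ of $K$ in $\Sd^n$ is a convex subset of the open half-sphere, and it carries $\nu$. The convex function $V$ is continuous on $K^\circ$. It is also bounded below there, by convexity along the geodesics issued from the center of a small ball on which it is bounded.

Write $K^\circ$ as an increasing union of compact convex sets $K_j$ with non-empty interior. Let
\[
V_j(\theta)=\int_{SO(n+1)}V(Q\theta)\chi_j(Q)\,dQ,
\]
where $\chi_j$ is a smooth probability density. If its support is close enough to the identity, then $V_j$ is defined and smooth near $K_j$, is $\alpha$-convex on $K_j$, and satisfies $|V_j-V|\leq1/j$ on $K_j$. The probability measures $\nu_j$ proportional to $e^{-V_j}\mathbf 1_{K_j}\sigma_+$ are then regular, have uniformly bounded densities, and converge to $\nu$ in total variation. Proposition \ref{prop:hess} provides $6C_2$-Lipschitz maps
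\[
T_j=Q_j\circ F\circ\nabla\varphi_j,\qquad Q_j\in SO(n+1),
\]
sending $\mu_\kappa$ onto $\nu_j$. The densities of the measures $\bar\nu_j=(\nabla\varphi_j)_\#\mu_\kappa$ are bounded by a fixed multiple of $w^{-2n}$. In particular these measures form a tight family.

We claim that on each ball $\{|x|\leq r\}$ the maps $\nabla\varphi_j$ are bounded and bi-Lipschitz, uniformly in $j$. Suppose that $\nabla\varphi_j(x)=su$ with $|x|\leq r$, $|u|=1$ and $s>0$. By monotonicity, $|\nabla\varphi_j|\geq s/3$ on the unit ball centered at $x+2u$. The $\mu_\kappa$-measure of this ball is bounded below independently of $x$ and $u$, so tightness gives a bound on $s$. Proposition \ref{prop:hess} then bounds $D^2\varphi_j$ from above on $\{|x|\leq r\}$. The change of variables formula bounds $\det D^2\varphi_j$ from below there, since the densities of $\bar\nu_j$ are uniformly bounded. So the smallest eigenvalue of $D^2\varphi_j$ is bounded away from zero, and the claim follows.

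Along a subsequence, $Q_j$ converges, and $\nabla\varphi_j$ converges locally uniformly to an injective map. Thus $T_j$ converges to an injective $6C_2$-Lipschitz map $T$, and $T_\#\mu_\kappa=\nu$. The image of $T$ lies in the closure of $K^\circ$, and it is open by invariance of domain. Since $K^\circ$ is convex, this image is contained in $K^\circ$.
\end{proof}

\begin{rem}
Corollary \ref{cor:gauss} transfers Gaussian statements that go beyond the usual Bakry--\'Emery inequalities. Let $\nu$ be $\alpha$-log-concave, and let $\lambda_k(\nu)$ be the $k$-th min-max value of $\int|\nabla u|^2d\nu/\int u^2d\nu$ over smooth functions. Composing test functions with the transport map, as in \cite[Theorem 1.7]{Mil18}, gives
\[
\lambda_k(\nu)\geq C^{-2}(n+\alpha)\,\lambda_k(\gamma_n)\qquad\text{for all }k.
\]
Similarly, Gromov's waist theorem \cite{Gro03} states that every continuous map $\R^n\to\R^k$, $k\leq n$, has a fiber whose $r$-neighborhood has $\gamma_n$-measure at least $\gamma_k(|x|\leq r)$ for all $r>0$. Hence every continuous map $K\to\R^k$ has a fiber whose $r$-neighborhood has $\nu$-measure at least $\gamma_k(|x|\leq r\sqrt{n+\alpha}/C)$ for all $r>0$.
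\end{rem}

\section{Other source measures}\label{sec:other}

We now turn to question (b). As in \cite{FFGZ24}, we test against measures that concentrate at the pole. The function $d(\cdot,N)$ is convex on the open half-sphere, so the probability measures $\nu_s$ proportional to $e^{-s\,d(\cdot,N)}\sigma_+$, $s>0$, are log-concave. By Laplace's method, $s^{-1}\log\nu_s(d(\cdot,N)\geq t)\to-t$ as $s\to\infty$, for each $t\in[0,\pi/2)$. So there is $s_0=s_0(n)$ with the following property. If $\mu$ is a universal source with constant $L$, and $T_s$ is an $L$-Lipschitz map sending $\mu$ onto $\nu_s$, then the $L$-Lipschitz function $g_s=d(T_s(\cdot),N)$ satisfies
\begin{equation}\label{eq:gs}
\mu(g_s\geq1)\geq e^{-2s}\quad\text{and}\quad\mu(g_s\geq1/2)\leq e^{-s/3},\qquad\forall s\geq s_0.
\end{equation}

\begin{thm}\label{thm:tails}
Let $n\geq2$ and $L>0$.
\begin{itemize}
\item[(i)] No probability measure on a compact metric space is a universal source with constant $L$.
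\item[(ii)] Let $m\geq1$, and let $\mu$ be an $O(m)$-invariant probability measure on $\R^m$. If $\mu$ is a universal source with constant $L$, then for all large enough $R$,
\[
\mu(|x|\geq R)\geq\exp\big(-e^{16LR}\big).
\]
\end{itemize}
\end{thm}

The transport maps are not assumed to be injective here. In particular, $\cosh|x|$ cannot be replaced by $\cosh(|x|^{1+\varepsilon})$, $\varepsilon>0$, in Theorem \ref{thm:main}, even with a constant depending on $n$.

\begin{proof}
Let $r=1/(6L)$, and denote closed balls by $B(x,\cdot)$. By \eqref{eq:gs}, for $s\geq s_0$,
\begin{equation}\label{eq:ball}
g_s(x)\geq1\quad\Longrightarrow\quad\mu(B(x,3r))\leq e^{-s/3}.
\end{equation}

(i) By compactness, $\mu(B(x,3r))$ is bounded away from zero as $x$ ranges over the support of $\mu$. This support meets $\{g_s\geq1\}$ for every $s\geq s_0$, which contradicts \eqref{eq:ball} when $s$ is large.

(ii) The idea is that each order of magnitude of $s$ needs its own shell $I_k=\{kr\leq|x|<(k+1)r\}$. Fix an integer $J\geq1$ and put $s_J=\max(s_0,12m\log(J+1))$. We claim that
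\begin{equation}\label{eq:claim}
\mu(|x|\geq Jr)>\exp(-3\cdot13^Js_J).
\end{equation}
Suppose not, and let $s=13^is_J$ with $0\leq i\leq J$. Then $\mu(|x|\geq Jr)\leq e^{-3s}$, whereas $\mu(g_s\geq1)\geq e^{-2s}\geq(J+1)e^{-3s}$. So for some $k\in\{0,\dots,J-1\}$ we have $\mu(I_k\cap\{g_s\geq1\})\geq e^{-3s}$. Pick a point $x$ in this intersection.

By comparison of volumes, a maximal $2r$-separated subset of the sphere of radius $|x|$ has at most $(J+1)^m$ points. The balls of radius $3r$ centered at these points cover $I_k$, and they all have the same measure as $B(x,3r)$. By \eqref{eq:ball}, $\mu(I_k)\leq(J+1)^me^{-s/3}\leq e^{-s/4}$. Thus
\[
-\log\mu(I_k)\in[s/4,3s].
\]
These intervals are pairwise disjoint for the $J+1$ values of $s$, but there are only $J$ shells. This contradiction proves \eqref{eq:claim}. To conclude, take $J=\lceil R/r\rceil$ and note that $6\log13<16$.
\end{proof}

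Finally, a comparison of volumes shows that the scale in Corollary \ref{cor:gauss} is the right one.

\begin{prop}\label{prop:lower}
If an $L$-Lipschitz map sends $\gamma_n$ onto $\sigma_+$, then
\[
L\geq L_n:=\frac{\vol(\Sd^n_+)^{1/n}}{\sqrt{2\pi}}=\frac{\sqrt e+o(1)}{\sqrt n}\qquad(n\to\infty).
\]
Moreover, for all $n\geq2$ and $\alpha\geq0$, there is an $\alpha$-log-concave measure $\nu$ such that every map sending $\gamma_n$ onto $\nu$ has Lipschitz constant at least $e^{-1}(2\pi(n+\alpha))^{-1/2}$.
\end{prop}

\begin{proof}
Let $T$ be $L$-Lipschitz, and suppose that $\nu=T_\#\gamma_n$ has density at most $D$ with respect to the Riemannian volume. Letting $t\to0$ in $\gamma_n(B(0,t))\leq\nu(B(T(0),Lt))$ gives $(2\pi)^{-n/2}\leq DL^n$. Together with Stirling's formula, this proves the first statement.

For the second one, let $\rho=d(\cdot,N)$, $K=\{\rho\leq\pi/3\}$ and $V=2\alpha(1-\cos\rho)$. The Hessian of $V$ is $2\alpha\cos\rho$ times the metric, so $V$ is $\alpha$-convex on $K$. Let $\rho_0=\sqrt{n/(n+\alpha)}\leq1$. On the cap $\{\rho\leq\rho_0\}$ we have $V\leq\alpha\rho_0^2\leq n$. Since $\sin\rho\geq\rho/2$ there, and the Euclidean unit ball has volume at least $(2/\sqrt n)^n$, this cap has volume at least $(\rho_0/\sqrt n)^n=(n+\alpha)^{-n/2}$. As $V\geq0$, we can take $D=e^n(n+\alpha)^{n/2}$.
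\end{proof}

By Theorem \ref{thm:caf}, it follows that the parameter $n+\alpha$ in Theorem \ref{thm:main} cannot be replaced by one of a larger order. Our method does not identify the best constants. Among log-concave measures, the volume obstruction above is strongest for $\sigma_+$, which leads to the following question.

\begin{question}
Is every log-concave measure on $\Sd^n_+$ the image of $\gamma_n$ under an $L_n$-Lipschitz map?
\end{question}

\end{document}
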